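# On the Worst-Case Variability of Concept Activation Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

A Concept Activation Vector (CAV) is fitted to $n$ concept examples and $N$ random references, so it changes from run to run. Wenkmann and Garreau (2026) proved that its variance is $\mathcal O(1/N)$ for a fixed, regular reference distribution, and suggested that this rate is universal. We determine the rate that holds uniformly over distributions for their main estimator, logistic regression with penalty $\lambda$. Suppose the user picks the best $N$ between $2$ and a budget $M$. Then the worst-case variance is

$$
\frac{2(n-1)+o(1)}{\lambda\,\log\log M}.
$$

The upper bound needs no assumption on the data. The matching examples are bounded and satisfy all four assumptions of the asymptotic theory. We also show that, for embeddings of diameter $D$, the best uniform constant in the $1/N$ law is $(n/\lambda)e^{nD^2/\lambda}$, up to a factor of order $nD^2/\lambda$.

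## 1 Introduction

Concept-based methods explain a model through notions that people recognize, such as "stripes." In the method of Kim et al. (2018), a linear classifier separates embeddings of a concept from embeddings of random inputs. Its coefficient vector, the CAV, is then used to score or steer the model. Two analysts who draw different random inputs obtain different CAVs, and they need to know how many inputs will make their results agree.

Wenkmann and Garreau (2026) gave an asymptotic answer: with the concept set and the reference distribution fixed, the variance is $\mathcal O(1/N)$. However, an analyst has a finite budget and does not know the distribution of the embeddings. This leaves two questions. *What decay can be guaranteed for every distribution? How large can the constant in the $1/N$ law be?*

We answer both for the logistic CAV:

1. **The exact worst-case rate.** The optimal distribution-free rate is $1/\log\log M$, with leading constant $2(n-1)/\lambda$ (Theorem 4.1).
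2. **A bound without assumptions.** Every distribution satisfies $\sum_N \operatorname{Var}(\beta_N)/(N\log N)=\mathcal O(n/\lambda)$, where $\beta_N$ is the CAV. No moment condition is needed, and the dimension plays no role (Theorem 4.2).
3. **A matching example.** A bounded distribution can keep the variance at the extremal level simultaneously for all $2\le N\le M$ (Theorem 4.3). It can also keep the expected cosine between independent CAVs near zero (Proposition 4.4).
4. **The constant in the $1/N$ law.** For bounded embeddings we prove a non-asymptotic $1/N$ bound and show that its exponential constant has the optimal exponent (Theorem 4.5).

## 2 Related Work

**Statistical analysis of CAVs.** The closest work is Wenkmann and Garreau (2026), whose model and variability measure we adopt. They prove finite-sample bounds for Difference of Means and class-weighted kernel SVMs, but their result for logistic regression is asymptotic. Schnoor et al. (2025) compute the covariance of mean-based CAVs. Schnoor et al. (2026) start from the $1/N$ decay and study the scores derived from a CAV. Gao et al. (2026) analyze ridge-logistic probes in high dimension. We know of no earlier determination of the distribution-free rate.

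**Infinite imbalance.** Owen (2007) identified the limit of logistic regression when only one class grows. Glasserman and Li (2021) treated the empirical objective and more general losses, and Goldman and Zhang (2022) derived a limiting variance. These results fix the distribution before letting $N$ grow.

**Leave-one-out methods.** Our upper bounds use three known tools: the inequality of Efron and Stein (1981), stability from strong convexity (Bousquet and Elisseeff, 2002), and the entropy dual of logistic regression (Jaakkola and Haussler, 1999). The influence bound behind Theorem 4.5 adapts an argument of Zhang (2003) to an unpenalized intercept. The new ingredients are a potential that telescopes across sample sizes and a distribution that makes the resulting inequality asymptotically tight.

## 3 Preliminaries and Notation

An *instance* consists of a dimension $d$, concept embeddings $x_1,\dots,x_n\in\mathbb R^d$ with mean $\bar x$, and a distribution $F_0$ on $\mathbb R^d$. Its *diameter* is that of $\{x_1,\dots,x_n\}\cup\operatorname{supp}F_0$. The references $z_1,\dots,z_N$ are independent copies of $Z\sim F_0$.

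Write $\varphi(u)=\log(1+e^u)$, so that $\sigma=\varphi'$ is the sigmoid. For $\lambda>0$, let $(\alpha_N,\beta_N)$ be the unique minimizer of

$$
J_N(\alpha,\beta)=\sum_{i=1}^n\varphi(-\alpha-\beta^\top x_i)+\sum_{j=1}^N\varphi(\alpha+\beta^\top z_j)+\frac\lambda2\|\beta\|^2 .
$$

The CAV is $\beta_N$, and its variability is $\operatorname{Var}(\beta_N)=\operatorname{tr}\operatorname{Cov}(\beta_N)$.

Wenkmann and Garreau (2026) make four assumptions:

- **(A1)** There are $c,c'>0$ with $\mathbb P(\omega^\top(Z-\bar x)>c)>c'$ for every unit vector $\omega$.
- **(A2)** $Ne^{\alpha_N}$ converges in probability to a finite constant.
- **(A3)** $\beta_N$ converges in probability to a deterministic $\beta_\infty$.
- **(A4)** $\mathbb E[\|Z\|^2e^{2\beta^\top Z}]<\infty$ for every $\beta$.

Under (A1)–(A4), their Theorem 4.1 states that $\sqrt N(\beta_N-\beta_\infty)$ converges in law to $\mathcal N(0,\Sigma)$ for an explicit $\Sigma$. With uniform integrability, they deduce $\operatorname{Var}(\beta_N)=\mathcal O(1/N)$.

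## 4 Theoretical Analysis

All proofs are in Appendix A.

### 4.1 Theoretical Setting

We give the analyst a budget of $M$ references and let them choose the best sample size with full knowledge of the instance. A lower bound in this setting applies to every fixed choice of $N$ between $2$ and $M$.

**Definition 1 (Worst-case variability).** For fixed $n$ and $\lambda$, let

$$
\mathcal V(M)=\sup_{\text{instances}}\ \min_{2\le N\le M}\operatorname{Var}(\beta_N).
$$

### 4.2 Worst-Case Variability of CAVs

Our main result identifies this quantity to first order.

**Theorem 4.1 (Exact worst-case rate).** *For every $n\ge1$ and $\lambda>0$,*

$$
\lim_{M\to\infty}\ \mathcal V(M)\,\log\log M=\frac{2(n-1)}{\lambda}.
$$

*The limit is the same if the supremum is restricted to bounded instances satisfying (A1)–(A4).*

Thus the four assumptions can be removed at the price of a much slower rate, and keeping them does not improve the worst case.

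The upper bound comes from an inequality linking all sample sizes. Let $h_N=\sum_{i=1}^N1/i$.

**Theorem 4.2 (Summability of the variance).** *Every instance satisfies*

$$
\sum_{N=2}^\infty\frac{\operatorname{Var}(\beta_N)}{N\,h_{N-1}}\le\frac{6n}{\lambda}.
$$

*In particular, $\mathcal V(M)\le 6n/(\lambda\log\log M)$ for every $M\ge3$.*

Informally, the variance plotted against $\log\log N$ encloses a bounded area. The next example spreads almost the largest possible area evenly over the available range.

**Theorem 4.3 (A slowly stabilizing CAV).** *For every $\varepsilon\in(0,1)$ there is a dimension $d$ with the following property. For all $n\ge2$, $\lambda>0$ and sufficiently large $M$, some instance in $\mathbb R^d$ satisfies (A1)–(A4) and*

$$
\operatorname{Var}(\beta_N)\ge\frac{(2-\varepsilon)(n-1)}{\lambda\log\log M}\qquad\text{for all }2\le N\le M.
$$

*Its diameter satisfies $D^2\le C\lambda(\log\log M)^4\log M$, where $C$ depends only on $n$ and $\varepsilon$.*

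### 4.3 Variability of the Direction

Many applications use only the direction of the CAV. Normalizing does not remove the instability.

**Proposition 4.4 (Unstable directions).** *If the diameter bound is relaxed to $D^2\le\lambda(\log M)^5$, the instance in Theorem 4.3 can be chosen to have two further properties.*

1. *There is $N_1=N_1(n,\varepsilon)$ such that independent runs satisfy $\mathbb E\cos(\beta_N,\beta_N')\le\varepsilon$ for all $N_1\le N\le M$.*
2. *We have $\operatorname{tr}\operatorname{Cov}(Z)\le32n^2\|\bar x-\mathbb EZ\|^2$.*

Here the cosine is zero if either vector vanishes. The second property shows that the concept is easy to detect. On the same instance, the Difference of Means vector $\bar x-\bar z$ has variance at most $32n^2/N$ times the squared norm of its mean, whatever the value of $M$.

### 4.4 The Constant in the $1/N$ Law

A bound on the diameter restores a uniform $1/N$ law, with an exponential constant.

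**Theorem 4.5 (Bounded embeddings).** *Let $\kappa=nD^2/\lambda$. Every instance of diameter at most $D$ satisfies*

$$
\operatorname{Var}(\beta_N)\le\frac n\lambda\cdot\frac{\kappa e^\kappa}{N}\qquad\text{for all }N\ge2 .
$$

*If $\kappa\ge2$, some one-dimensional instance of diameter $D$ satisfies (A1)–(A4) and*

$$
\liminf_{N\to\infty}N\operatorname{Var}(\beta_N)\ge\frac n\lambda\cdot\frac{e^\kappa}{240}.
$$

The first bound shows that any instance with the variance of Theorem 4.3 must have $\kappa\ge(1-o(1))\log M$. For fixed $n$, the diameter in that theorem is therefore optimal up to a power of $\log\log M$.

### 4.5 Recommendations for Practice

**Recommendation 1: Measure the decay before extrapolating it.** Bounded activations alone do not give a useful $1/N$ guarantee. For $n=50$, $\lambda=1$ and embeddings in the unit ball, the worst-case constant exceeds $e^{198}$.

**Recommendation 2: For a distribution-free guarantee, average small fits.** Lemma 1 below gives $\|\beta_n\|^2\le2n/\lambda$. The average of $\lfloor M/n\rfloor$ independent CAVs, each fitted to $n$ references, thus has variance at most $2n/(\lambda\lfloor M/n\rfloor)$ on every instance. This average estimates $\mathbb E\beta_n$, which may differ from $\beta_\infty$.

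## 5 Limitations

Our results concern the worst case. They are consistent with the fixed-distribution theorem of Wenkmann and Garreau (2026), and we do not claim that typical embeddings resemble our example. The example depends on $M$, as it must: Theorem 4.2 implies $\liminf_N\operatorname{Var}(\beta_N)\log\log N=0$ for each fixed instance. We have not optimized its dimension. Finally, the rate in Theorem 4.1 is guaranteed for the best $N\le M$, and we do not assert it for $N=M$.

## 6 Conclusion

The distribution-free rate of the logistic CAV is $1/\log\log M$, with sharp constant $2(n-1)/\lambda$. For bounded embeddings the $1/N$ law holds without further assumptions, but its constant is exponential in $nD^2/\lambda$. It remains to find checkable properties of real embeddings that make this constant moderate.

# Appendix A: Proofs of the Main Results

**Main idea and proof strategy.** We track the expected optimal loss, shifted by $2n$ and divided by $h_N$. This potential never exceeds $n$, and variance at sample size $N$ forces it to increase (A.2). Unless the variance is already very small, the potential almost reaches $1$ within a negligible part of the range, which leaves $n-1$ (A.3). In the example, the potential then climbs at constant speed in $\log\log N$. At each large $N$, a bounded number of extreme references make the CAV fluctuate, and rarer references replace them as $N$ grows (A.4).

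## A.1 Setup and Preliminary Results

Dividing all embeddings by $\sqrt\lambda$ and multiplying $\beta$ by $\sqrt\lambda$ reduces every statement to $\lambda=1$. We assume this from now on and write $\Lambda=\log\log M$.

For a given sample, let $L_N=\min J_N$ and $\eta(y)=\alpha_N+\beta_N^\top y$. Define the weights $p_i=\sigma(-\eta(x_i))$ and $q_j=\sigma(\eta(z_j))$. The score equations are

$$
s:=\sum_ip_i=\sum_jq_j\le n,\qquad \beta_N=\sum_ip_ix_i-\sum_jq_jz_j. \tag{1}
$$

Let $H(q)=-q\log q-(1-q)\log(1-q)$.

**Lemma 1 (Entropy bounds).** *For every sample and every $\tau\ge\log(N/n)$,*

$$
\max\{L_N,\|\beta_N\|^2\}\le\min\bigl\{2n+\tau s,\ 2(\sqrt n+\sqrt N)\sqrt s\bigr\}. \tag{2}
$$

*If $p'\in[0,1]^n$ and $q'\in[0,1]^N$ have equal sums, then*

$$
L_N\ge\sum_jH(q'_j)-\frac12\Bigl\|\sum_ip_i'x_i-\sum_jq_j'z_j\Bigr\|^2. \tag{3}
$$

*Proof.* Fenchel's inequality gives $\varphi(u)\ge qu+H(q)$ for $q\in[0,1]$, with equality at $q=\sigma(u)$. Apply it to each loss term with the weights $p',q'$. The intercept cancels. Dropping the terms $H(p_i')\ge0$ and minimizing over $\beta$ gives (3).

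The equality case and (1) give

$$
L_N+\tfrac12\|\beta_N\|^2=\sum_iH(p_i)+\sum_jH(q_j).
$$

Since $L_N\ge\|\beta_N\|^2/2$, the right side bounds both $L_N$ and $\|\beta_N\|^2$. For the first bound in (2), use $H(p_i)\le1$ and $H(q_j)\le\varphi(-\tau)+\tau q_j\le n/N+\tau q_j$. For the second, use $H(q)\le q\log(e/q)\le2\sqrt q$ and Cauchy–Schwarz. ∎

In particular, $\|\beta_N\|^2\le n(2+\log N)$ for every sample, so all variances below are finite.

For $N\ge2$, let $\beta^{(j)}$ be the CAV fitted without $z_j$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1), applied to each coordinate, gives

$$
\operatorname{Var}(\beta_N)\le\sum_{j=1}^N\mathbb E\|\beta_N-\beta^{(j)}\|^2. \tag{4}
$$

**Lemma 2 (Bounded instances).** *Suppose the diameter is at most $D$, and let $\kappa=nD^2$. Then $\sigma(\eta(y))\le ne^\kappa/N$ at every training point $y$. Moreover, (A2)–(A4) hold, and $\beta_\infty$ is the unique solution of*

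$$
\beta=n\left(\bar x-\frac{\mathbb E[Ze^{\beta^\top Z}]}{\mathbb E[e^{\beta^\top Z}]}\right). \tag{5}
$$

*Proof.* By (1), $\beta_N/s$ is a difference of two convex combinations of training points. Hence $\|\beta_N\|\le nD$, and any two training logits differ by at most $\kappa$. As $\log\sigma$ is $1$-Lipschitz, $\sigma(\eta(y))\le e^\kappa q_j$ for every $j$. Averaging over $j$ gives the first claim.

It follows that $p_i=1-O(1/N)$ and $q_j=e^{\eta(z_j)}(1+O(1/N))$. Writing $P_N$ for the average over the references, (1) becomes

$$
Ne^{\alpha_N}P_Ne^{\beta_N^\top Z}=n+o(1),\qquad
\beta_N=n\left(\bar x-\frac{P_N[Ze^{\beta_N^\top Z}]}{P_Ne^{\beta_N^\top Z}}\right)+o(1).
$$

By the uniform strong law on $\{\|\beta\|\le nD\}$, almost surely every limit point of $\beta_N$ solves (5). That is the stationarity equation of the strongly convex function $n\log\mathbb Ee^{\beta^\top(Z-\bar x)}+\|\beta\|^2/2$, so its solution is unique. This proves (A3), and the first identity then gives (A2). Boundedness gives (A4). ∎

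## A.2 Proof of Theorem 4.2

**Removing one reference.** Let $L^{(j)}$ be the optimal value without $z_j$. That objective is a convex function plus $\|\beta\|^2/2$. Evaluating it at $(\alpha_N,\beta_N)$ therefore gives

$$
L_N-\varphi(\eta(z_j))\ge L^{(j)}+\tfrac12\|\beta_N-\beta^{(j)}\|^2 .
$$

We have $\varphi(\eta(z_j))=-\log(1-q_j)\ge q_j$ and $\mathbb EL^{(j)}=\mathbb EL_{N-1}$. Summing over $j$ and using (4),

$$
\frac{\operatorname{Var}(\beta_N)}{2N}\le\mathbb EL_N-\mathbb EL_{N-1}-\frac{\mathbb Es}{N}.
$$

**The potential.** Put $u_N=(\mathbb EL_N-2n)/h_N$. By (2) with $\tau=h_N$, we have $u_N\le\mathbb Es\le n$. Thus

$$
\frac{\operatorname{Var}(\beta_N)}{2N}\le h_Nu_N-h_{N-1}u_{N-1}-\frac{u_N}N=h_{N-1}(u_N-u_{N-1}).
$$

Telescoping gives, for every $N_0\ge1$,

$$
\sum_{N>N_0}\frac{\operatorname{Var}(\beta_N)}{Nh_{N-1}}\le2(n-u_{N_0}).
$$

Since $1/(Nh_{N-1})\ge\log(h_N/h_{N-1})$, we also obtain

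$$
\min_{N_0<N\le M}\operatorname{Var}(\beta_N)\le\frac{2(n-u_{N_0})}{\log(h_M/h_{N_0})}. \tag{6}
$$

Both claims follow with $N_0=1$, because $u_1\ge-2n$ and $h_M\ge\log M$. ∎

## A.3 Proof of Theorem 4.1

The lower bound is trivial for $n=1$. For $n\ge2$ it follows from Theorem 4.3, proved in A.4, which also covers the restricted supremum.

For the upper bound, fix $\varepsilon>0$. Instances with $\operatorname{Var}(\beta_2)<\varepsilon/\Lambda$ contribute at most $\varepsilon$ to $\Lambda\mathcal V(M)$. Consider any other instance. The constants $c,C>0$ below depend only on $n$ and $\varepsilon$, and all $o(1)$ terms are uniform over such instances as $M\to\infty$.

**Good pairs.** Call a pair of references *good* if the CAV fitted to it satisfies $\|\beta_2\|^2\ge\varepsilon/(2\Lambda)$. Since $\mathbb E\|\beta_2\|^2\ge\varepsilon/\Lambda$ and $\|\beta_2\|^2\le3n$, a pair is good with probability at least $\varepsilon/(6n\Lambda)$. By (2), $s\ge c\|\beta_2\|^4$. For a good pair, the probability vectors $p/s$ and $q/s$ therefore satisfy

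$$
\Bigl\|\sum_i\frac{p_i}sx_i-\sum_j\frac{q_j}sz_j\Bigr\|=\frac{\|\beta_2\|}s\le C\Lambda^{3/2}.
$$

**The potential reaches one early.** Let $N_0=2\lceil e^{\Lambda^4}\rceil$, which is less than $M$ for large $M$. Split $N_0$ references into disjoint pairs. By Chebyshev's inequality, with probability $1-o(1)$ the number $r$ of good pairs is at least $cN_0/\Lambda$.

On this event, average the vectors $p/s$ and $q/s$ over the good pairs, extending each $q/s$ by zeros. This yields probability vectors $p',q'$ with $q_j'\le1/r$, so $\sum_jH(q_j')\ge\log r$. By (3) and the triangle inequality,

$$
L_{N_0}\ge\log r-C\Lambda^3\ge(1-o(1))\Lambda^4 .
$$

Always $L_{N_0}\ge0$, and $h_{N_0}=(1+o(1))\Lambda^4$. Hence $u_{N_0}\ge1-o(1)$.

**Conclusion.** We have $\log(h_M/h_{N_0})=\Lambda-O(\log\Lambda)$. By (6),

$$
\limsup_{M\to\infty}\Lambda\,\mathcal V(M)\le\max\{\varepsilon,\,2(n-1)\}.
$$

Let $\varepsilon\to0$. ∎

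## A.4 Proof of Theorem 4.3

**The instance.** Fix $\delta>0$ below a small absolute constant, with $1/\delta$ an integer. The constants in $O(\delta)$, $O(\delta^2)$ and $O(a^2)$ will be absolute. Other implicit constants may depend on $n$ and $\delta$. Set

$$
k=n-1,\qquad a=\delta^{-2},\qquad R=\delta^{-3},\qquad m=\delta^{-7},
$$

$$
V=\frac{(1-2\delta)k}{\Lambda},\qquad B=\frac aV,\qquad A=RaB .
$$

Then $AV=Ra^2$, and $A,B\to\infty$ as $M\to\infty$. Choose any $\mu\ge\Lambda\sqrt{\log M}$. For $t\ge0$ define

$$
\psi(t)=\log\min\{\max\{t,1\},\log M\},\qquad g(t)=\delta k+V\psi(t)\in[\delta k,(1-\delta)k].
$$

Let $e_0,e_1,e_2,f_1,\dots,f_m$ be an orthonormal basis of $\mathbb R^{m+3}$. The concept points are

$$
x_1=\mu e_1,\qquad x_2=\dots=x_n=\mu e_2 .
$$

With probability $1/2$ a reference is *easy* and equals $\pm e_0$ with a uniform sign. Otherwise it is *hard* and equals

$$
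\mu B\bigl(e_1+g(T)e_2\bigr)+\sqrt A\,f_I ,
$$

where $T$ is standard exponential and $I$ is independent and uniform on $\{1,\dots,m\}$. We enforce (A1) by a perturbation in Step 6.

**Step 1: Relations that hold for every sample.** Let $N\le M$, and drop the subscript from $(\alpha_N,\beta_N)$. Put $b_i=\mu\beta^\top e_i$ for $i=1,2$. For hard references, put

$$
w_j=Aq_j,\qquad W_l=\sum_{j\text{ hard}:\,I_j=l}w_j .
$$

By Lemma 1, $\|\beta\|/\mu=o(1)$ as $M\to\infty$, uniformly in $N\le M$ and in the sample. The coordinates of (1) give $|\beta^\top e_0|\le n$ and

$$
B\sum_{\text{hard}}q_j=p_1+o(1),\qquad B\sum_{\text{hard}}q_jg(T_j)=kp_2+o(1),\qquad\beta^\top f_l=-\frac{W_l}{\sqrt A}.
$$

For large $M$ it follows that

$$
\sum_lW_l=Ra\,(p_1+o(1))\le2Ra,\qquad \delta p_1-o(1)\le p_2\le1-\delta+o(1). \tag{7}
$$

In particular, $\sum_{\text{hard}}q_j\le2/B\le1/2$. The $W_l$ are exchangeable, so

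$$
\mathbb EW_l\le2Ra/m\le\delta a. \tag{8}
$$

Define

$$
\zeta(t)=\log A+\alpha+B\bigl(b_1+g(t)b_2\bigr).
$$

For a hard reference, the identity $q_j=(1-q_j)e^{\eta(z_j)}$ reads $w_je^{W_{I_j}}=(1-q_j)e^{\zeta(T_j)}$. Using $w_j\le W_{I_j}\le2Ra$, $q_j\le1/2$ and $e^w-1\le we^w$, we get

$$
w_j\le\varphi(\zeta(T_j)),\qquad W_{I_j}\ge\zeta(T_j)-\log(4Ra). \tag{9}
$$

In Steps 2–4, asymptotic notation refers to $N\to\infty$, uniformly in $M\ge N$, in $\mu$ and in the sample.

**Step 2: A likely event.** Let $T_*=\log(N/(2R))$ and $v_j=T_j-T_*$. For any function $f\ge0$,

$$
\mathbb E\sum_{\text{hard}}f(v_j)=R\int_{-T_*}^\infty f(v)e^{-v}\,dv,\qquad
\operatorname{Var}\sum_{\text{hard}}f(v_j)\le R\int_{\mathbb R}f(v)^2e^{-v}\,dv .
$$

We apply this to

$$
G(v)=\varphi\bigl(a(v+\delta^2|v|-\delta)\bigr),\qquad K(v)=(v-3\delta)_+^2\,\mathbf 1\{v\le\log R\}.
$$

For $v\le0$ we have $G(v)\le e^{av/2}$. For $v\ge0$ we have $G(v)\le1+a((1+\delta^2)v-\delta)_+$. Therefore

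$$
\int Ge^{-v}\le2+a(1+\delta^2)e^{-\delta/(1+\delta^2)}=a\bigl(1-\delta+O(\delta^2)\bigr),\qquad\int G^2e^{-v}=O(a^2).
$$

Direct integration gives $\int Ke^{-v}=2-O(\delta)$ and $\int K^2e^{-v}\le24$.

For a sufficiently large absolute constant $C_0$, let $\mathcal G$ be the event on which:

- **(G1)** at least $N/4$ references are easy;
- **(G2)** $\sum_{\text{hard}}G(v_j)\le Ra(1-\delta/2)$;
- **(G3)** $\sum_{\text{hard}}K(v_j)\ge R(2-C_0\delta)$;
- **(G4)** the hard references with $v_j\ge0$ have distinct indices $I_j$.

By Chebyshev's inequality, (G1) fails with probability at most $4/N$. Likewise, (G2) and (G3) fail with probability at most an absolute constant times $1/(R\delta^2)=\delta$. A union bound over pairs shows that (G4) fails with probability at most $R^2/(2m)=\delta/2$. Thus $\mathbb P(\mathcal G)\ge1-O(\delta)$ for large $N$.

**Step 3: The fitted slope.** We work on $\mathcal G$. Easy references have logits in $[\alpha-n,\alpha+n]$. By (G1), $(N/4)\sigma(\alpha-n)\le n$, so

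$$
\alpha\le-\log N+O(1).
$$

By (7), $p_2=\sigma(-\alpha-b_2)\le1-\delta/2$. Hence $\alpha+b_2\ge-O(1)$, and in particular $b_2>0$.

Suppose $b_1\ge0$. Since $Bg\ge1$, we would have $\zeta(t)\ge\log A+\alpha+b_2\to\infty$ for all $t$. A hard reference exists by (G3), so (9) would contradict $W_l\le2Ra$. Therefore $b_1<0$ and $p_1\ge\sigma(-\alpha)=1-o(1)$.

Now (7) gives $p_2\ge\delta/2$, so $\alpha+b_2\le O(1)$. The easy references have total weight at least $p_1-2/B\ge1/2$. Thus $N\sigma(\alpha+n)\ge1/2$, and $\alpha\ge-\log N-O(1)$. Altogether,

$$
b_2=\log N+O(1)=(1+o(1))T_*,\qquad\sum_{\text{hard}}w_j=(1+o(1))Ra. \tag{10}
$$

**Step 4: The extreme references create variance.** We remain on $\mathcal G$. Since $BV=a$,

$$
\zeta(t)=\zeta(T_*)+ab_2\bigl(\psi(t)-\psi(T_*)\bigr).
$$

For large $N$ we have $e\le T_*\le\log M$, and then $\psi(t)-\psi(T_*)\le(t-T_*)/T_*$ for all $t\ge0$. For $t\ge1$ this follows from concavity of the logarithm. For $t<1$ the left side is at most $-1$. By (10),

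$$
\zeta(T_j)\le\zeta(T_*)+a(v_j+\delta^2|v_j|).
$$

If $\zeta(T_*)\le-\delta a$, then (9) and (G2) give $\sum w_j\le Ra(1-\delta/2)$, contradicting (10). Hence

$$
\zeta(T_*)>-\delta a. \tag{11}
$$

Consider a hard reference with $0\le v_j\le\log R$. It has $T_j\le\log M$, so

$$
\zeta(T_j)=\zeta(T_*)+ab_2\log(1+v_j/T_*)=\zeta(T_*)+av_j+o(1).
$$

For small $\delta$ we have $1+\log(4Ra)\le\delta a$. Then (9) and (11) give

$$
W_{I_j}\ge a(v_j-2\delta). \tag{12}
$$

Combining (8), (12), (G3) and (G4),

$$
\frac1A\sum_l(W_l-\mathbb EW_l)^2\ge\frac{a^2}A\sum_{\text{hard}}K(v_j)\ge(2-C_0\delta)V\qquad\text{on }\mathcal G.
$$

The expectation of the left side is $\sum_l\operatorname{Var}(\beta^\top f_l)$. Consequently, there is $N_1=N_1(n,\delta)$ such that

$$
\operatorname{Var}(\beta_N)\ge(2-O(\delta))\frac k\Lambda\qquad\text{for }N_1\le N\le M .
$$

**Step 5: Small sample sizes.** Let $2\le N<N_1$ and $M\to\infty$. With probability at least $4^{-N_1}$, the reference $z_1$ is hard and $z_2=\dots=z_N=e_0$. On this event apply (3) with

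$$
p_1'=\frac1{2n},\qquad p_2'=\dots=p_n'=\frac{g(T_1)}{2nk},\qquad q_1'=\frac1{2nB},\qquad q_2'=\frac{1+g(T_1)-1/B}{2n},
$$

and all other weights zero. The two sums agree, the $e_1$ and $e_2$ coordinates cancel, and $1/(4n)\le q_2'\le1/2$. Since $A/B^2\to0$, for large $M$ we obtain

$$
L_N\ge q_2'\log2-\frac{(q_2')^2}2-\frac{A}{8n^2B^2}\ge\frac1{10n}.
$$

By (2), $s\ge c$ for some $c=c(n,\delta)>0$. On this event, $\beta^\top e_0=-(s-q_1)\le-c+2/B\le-c/2$. By symmetry, $\mathbb E\beta^\top e_0=0$. Thus $\operatorname{Var}(\beta_N)\ge4^{-N_1}c^2/4$, which exceeds $2k/\Lambda$ for large $M$.

**Step 6: The assumptions and the diameter.** Choose $\delta$, depending only on $\varepsilon$, so that the claimed variance bounds hold strictly. Replace $F_0$ by $(1-\theta)F_0+\theta U$, where $U$ is uniform on the unit ball centered at $\bar x$. For every $\theta>0$, the new instance satisfies (A1), and it satisfies (A2)–(A4) by Lemma 2.

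For $N\le M$, the law of the sample changes by at most $M\theta$ in total variation, while $\|\beta_N\|^2\le n(2+\log M)$ for every sample. The variance bounds therefore persist for small $\theta$. The diameter is $O(\mu B+\sqrt A)=O(\mu\Lambda)$. Taking $\mu=\Lambda\sqrt{\log M}$ completes the proof. ∎

## A.5 Proof of Proposition 4.4

Use the construction of A.4 with $\mu=(\log M)^2$, so that $D^2\le(\log M)^5$ for large $M$. We first work with $\theta=0$. Let $\hat\beta=\beta_N/\|\beta_N\|$, with $\hat\beta=0$ if $\beta_N=0$. The expected cosine of two independent runs equals $\|\mathbb E\hat\beta\|^2$.

**The mean direction.** By sign and permutation symmetry, $\mathbb E\hat\beta$ lies in the span of $e_1$, $e_2$ and $\bar f=m^{-1/2}\sum_lf_l$. On $\mathcal G$, (12), (G3) and (G4) give $\|\beta_N\|^2\ge V$. By (7),

$$
|\hat\beta^\top\bar f|\le\frac{2Ra}{\sqrt{mAV}}=2\sqrt{R/m}=2\delta^2 .
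$$

On the same event, (11), $\alpha<0$ and $(\log A)/B\to0$ imply $b_1\ge-kb_2-o(1)$. Since $b_1<0$, (10) gives $|b_1|+|b_2|=O(\log M)$. Hence

$$
|\hat\beta^\top e_i|=O\bigl(\sqrt\Lambda\,\log M/\mu\bigr)=o(1),\qquad i=1,2.
$$

The complement of $\mathcal G$ has probability $O(\delta)$. After increasing $N_1$, we get $\|\mathbb E\hat\beta\|=O(\delta)$ for $N_1\le N\le M$. Small $\delta$ gives the first property.

**Difference of Means.** The $e_1$ coordinate of $\bar x-\mathbb EZ$ is $\mu(1/n-B/2)$. For large $M$, its absolute value exceeds $\mu B/4$, while

$$
\mathbb E\|Z\|^2\le1+n^2\mu^2B^2+A<2n^2\mu^2B^2 .
$$

This gives the second property. Both properties hold strictly, so they survive the perturbation in Step 6. ∎

## A.6 Proof of Theorem 4.5

**The influence of one reference.** Let $\eta'$ be the logit function fitted without $z_j$. Put $\xi=\eta'-\eta$ and $\Delta=\beta^{(j)}-\beta_N$. For each remaining training point $y$, counted with multiplicity, let $r_y=\sigma(\eta'(y))-\sigma(\eta(y))$. This has the same sign as $\xi(y)$. Subtracting the two sets of score equations gives

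$$
\sum_yr_y=q_j,\qquad\Delta=\sum_yr_y(z_j-y),\qquad\|\Delta\|^2=q_j\xi(z_j)-\sum_yr_y\xi(y).
$$

If every $r_y$ is positive, the first two identities give $\|\Delta\|\le Dq_j$. Otherwise $\xi(y_0)\le0$ for some $y_0$, and the third gives

$$
\|\Delta\|^2\le q_j\xi(z_j)\le q_j\bigl(\xi(z_j)-\xi(y_0)\bigr)\le q_jD\|\Delta\| .
$$

In both cases $\|\Delta\|\le Dq_j$.

**Upper bound.** By (4), Lemma 2 and $s\le n$,

$$
\operatorname{Var}(\beta_N)\le D^2\,\mathbb E\sum_jq_j^2\le D^2\cdot n\cdot\frac{ne^\kappa}N=\frac{n\kappa e^\kappa}N .
$$

**Lower bound.** Let $d=1$ and $x_1=\dots=x_n=D(1-1/\kappa)$. Let $Z=D$ with probability $\pi$ and $Z=0$ otherwise, where

$$
\frac\pi{1-\pi}=\frac{e^{2-\kappa}}{\kappa-1}.
$$

Since $0<\bar x<D$, (A1) holds, and Lemma 2 gives (A2)–(A4). Tilting $F_0$ by $e^{\beta z}$ with $\beta=(\kappa-2)/D$ puts mass $1/\kappa$ at $D$. This value of $\beta$ therefore solves (5) and equals $\beta_\infty$.

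Let $\rho=e^{\beta_\infty Z}/\mathbb Ee^{\beta_\infty Z}$, so that $\mathbb E[\rho Z]=D/\kappa$. In dimension one with $\lambda=1$, the limiting variance in the theorem of Wenkmann and Garreau (2026) is

$$
\Sigma=\frac{\mathbb E[\rho^2(Z-\mathbb E[\rho Z])^2]}{\bigl(\mathbb E[\rho(Z-\mathbb E[\rho Z])^2]+1/n\bigr)^2}.
$$

The atom at $D$ contributes $D^2(1-1/\kappa)^2/(\kappa^2\pi)$ to the numerator. Since $1/n=D^2/\kappa$, the denominator is at most $4D^4/\kappa^2$. Using $1/\pi\ge(\kappa-1)e^{\kappa-2}$ and $\kappa\ge2$,

$$
\Sigma\ge\frac n4\Bigl(1-\frac1\kappa\Bigr)^3e^{\kappa-2}\ge\frac{ne^\kappa}{240}.
$$

Finally, let $\beta_N'$ be an independent copy of $\beta_N$. Then $\sqrt N(\beta_N-\beta_N')$ converges in law to $\mathcal N(0,2\Sigma)$ and has second moment $2N\operatorname{Var}(\beta_N)$. Fatou's lemma for convergence in law gives $\liminf_NN\operatorname{Var}(\beta_N)\ge\Sigma$. ∎
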